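\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,algorithm,algorithmic}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\ta}{\mathsf a}
\newcommand{\tb}{\mathsf b}
\newcommand{\tc}{\mathsf c}
\newcommand{\tm}{\mathsf m}
\newcommand{\Lc}{\mathsf L}
\newcommand{\Rc}{\mathsf R}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Optimal Communication with Multiple Local Updates for\\ Decentralized Non-Convex Learning over Hybrid Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning over hybrid data, the agents of a network hold different features of different samples, and they jointly train a model whose first layer is linear. Local updates are known to save communication in this task by averaging out gradient noise. For smooth non-convex losses, however, the existing guarantees do not beat the $\mathcal O(D/\eps^2)$ rounds of exact gradient descent, where $D$ is the network diameter and $\eps$ is the target gradient norm. In this paper, we determine how far local updates can go. With messages of the size used by the MUST algorithm of Ge and Chang, the worst-case number of rounds is, up to logarithmic factors,
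\[
D+k_\star,\qquad k_\star=\max\{k:\ k\eps^2\le DL\Delta\lambda_k\}.
\]
Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\lambda_1\ge\lambda_2\ge\cdots$ bound the eigenvalues of the second-moment matrix of the data. The result holds for every connected graph and every spectrum. For a dense first layer of width $M$ with normalized inputs, the optimal number of rounds is $\widetilde\Theta(D+\sqrt{DL\Delta/M}/\eps)$. This improves the leading term quadratically in both $1/\eps$ and $D$, without any similarity between the agents' data. The upper bound is attained by local updates on a principal subspace. The lower bound holds for all randomized protocols, with arbitrary message contents and unlimited local computation.
\end{abstract}

\section{Introduction}

Large data sets are often collected by many parties, none of which observes all samples or all features. Training a model then requires communication over a network, and this is frequently the most expensive part of the computation. Ge and Chang \cite{GC} formulated the task for $N$ agents on a connected graph as
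\begin{equation}\label{prob}
\min_{x\in\R^J,\ \theta\in\R^K}\ F(x,\theta)\triangleq\frac1S\sum_{i=1}^Sf_i(B_ix,\theta),\qquad B_i=\sum_{n=1}^NB_{n,i}\in\R^{M\times J}.
\end{equation}
Here $x$ is the first layer of the model, $\theta$ collects the remaining layers, and $f_i$ is a smooth, possibly non-convex loss. Only agent $n$ knows the share $B_{n,i}$ of sample $i$.\footnote{We omit a factor $1/N$ that appears in \cite{GC}, and we write $f_i$ to display the dependence on the label.} Partitions by samples, partitions by features and all mixtures of the two are special cases.

The question behind \cite{GC} is how many communication rounds can be replaced by local computation. We answer it for problem \eqref{prob}, up to logarithmic factors. Throughout, the goal is an \emph{$\eps$-stationary point}, that is, a point with $\|\nabla F\|\le\eps$.

\subsection{Literature Review}

For a sum of general private losses, first-order methods need $\Omega(D/\eps^2)$ rounds on a graph of diameter $D$ \cite{SH,LD}. Gradient tracking with local steps reaches the order $\eps^{-2}$ even with noisy gradients \cite{KGT,DXT}. In these results the local steps reduce the noise, but the number of rounds stays at least that of exact gradient descent (GD).

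The situation for hybrid data is similar. Algorithms with a server are given in \cite{HyFEM,HyFDCA}; see also \cite{Bez} for partitions by features. On a general graph, the MUST algorithm \cite{GC} tracks the sums $B_ix$ and takes $E$ local stochastic gradient (SGD) steps per round. Each agent broadcasts $\Theta(SM+J+K)$ numbers per round. After $T$ rounds the squared gradient norm is $\mathcal O(1/\sqrt{NET})$, provided that $E\le T^{1/3}/N^3$. This gives $\mathcal O(\eps^{-3})$ rounds at best. To our knowledge, the best dimension-free guarantee for \eqref{prob} under smoothness alone is $\mathcal O(D/\eps^2)$, which GD attains by aggregating along a spanning tree.

\begin{table}[t]
\centering
\caption{Rounds for problem \eqref{prob} when $\frac1S\sum_i\|B_i\|_F^2\le1$ and $L\Delta=1$. Messages have $\widetilde{\mathcal O}(SM+J+K)$ entries. The bound for MUST also depends on the network and on the noise.}
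\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}
\hline
Algorithm & Local work & Rounds\\\hline
MUST \cite{GC} & multiple SGD steps & $\mathcal O(\eps^{-3})$\\
GD with exact aggregation & one full gradient & $\mathcal O(D\eps^{-2})$\\\hline
LUPS (Theorems \ref{thm:up} and \ref{thm:sgd}) & multiple GD or SGD steps & $\widetilde{\mathcal O}(D+\sqrt D\,\eps^{-1})$\\
Any protocol (Theorem \ref{thm:low}) & unlimited & $\widetilde\Omega(D+\sqrt D\,\eps^{-1})$\\\hline
\end{tabular}
\end{table}

The known lower bounds do not settle the question. The bounds of \cite{SH,LD}, and the bandwidth-aware bounds of \cite{Tyu}, restrict the algorithm to an oracle model and hide the difficulty in private nonlinear functions. In \eqref{prob} the nonlinearity is public, and the private inputs are matrices that the agents may encode in any way. The bit lower bounds of \cite{AK} allow general protocols, but they concern approximate minimizers and do not count rounds.

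Treating the leading singular directions of the data separately is an established idea. It is used for ridge regression in \cite{GOS} and for degenerate Hessians in \cite{AGMAS}. Closest in spirit is \cite{KOS}, where a low-rank model of the payoff matrix reduces the number of matrix--vector products needed to solve a matrix game.

\subsection{Contribution}

First, we propose the \emph{Local Updates on a Principal Subspace (LUPS)} algorithm. It needs $\widetilde{\mathcal O}(D+k_\star)$ rounds, and it evaluates the gradient of the loss $\mathcal O(L\Delta/\eps^2)$ times, as centralized GD does. For normalized data, $k_\star\le\sqrt{DL\Delta}/\eps$. Thus local updates give a quadratic saving even when there is no gradient noise and the data are split adversarially (Table \ref{tab}).

Second, we prove that no protocol does better in the worst case, on any graph and for any spectrum. This is the main technical result. We build a chain of hidden keys that two agents can follow only by alternating many times, or by exchanging a constant fraction of their private bits. We then encode the chain in a data matrix and a \emph{public} smooth loss, in such a way that every approximate stationary point reveals the last key.

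Third, we extend LUPS to local SGD. The factor $1/E$ obtained in \cite{GC} for restricted $E$ then persists until the number of rounds reaches $\widetilde{\mathcal O}(D+k_\star)$.

{\bf Synopsis:} Section \ref{sec:model} describes the model. Section \ref{sec:alg} presents the algorithm and the two main theorems, which are proved in Sections \ref{sec:up} and \ref{sec:low}. Section \ref{sec:sgd} treats local SGD, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

{\bf Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. Logarithms are to base two, and $\oplus$ is bitwise addition modulo two. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes a universal constant that may change from line to line. A tilde hides powers of $\log Z$, where $Z=2N(SM+J+K)B_{\max}L\Delta/\eps^2$.

\section{Network Model and Assumptions}\label{sec:model}

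\subsection{Network Model}

\begin{Assumption}\label{as:net}
The $N\ge2$ agents form a connected undirected graph of diameter $D$.
\end{Assumption}

In each round, every agent broadcasts a string of $\beta$ bits to its neighbors. The graph, the losses $f_i$, an initial point $\theta^0$ and the parameters below are known to all agents. A \emph{protocol} may use shared randomness and unlimited local computation. It \emph{solves the problem in $R$ rounds} if, on every instance that satisfies the assumptions, each agent outputs after $R$ rounds a point that is $\eps$-stationary with probability at least $2/3$.

\subsection{Problem Assumptions}

Let $P=SM$. Stack the data as $A=S^{-1/2}[B_1^\top,\dots,B_S^\top]^\top\in\R^{P\times J}$, and stack the shares in the same way, so that $A=\sum_nA_n$. For $z=(z_1,\dots,z_S)\in\R^P$, define
\[
\Phi(z,\theta)=\frac1S\sum_{i=1}^Sf_i(\sqrt S z_i,\theta),\qquad\text{so that}\quad F(x,\theta)=\Phi(Ax,\theta).
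\]

\begin{Assumption}\label{as:loss}
$\Phi$ is $L$-smooth, and $\Phi(0,\theta^0)-\inf\Phi\le\Delta$.
\end{Assumption}

By Jensen's inequality, $\Phi$ is $L$-smooth whenever every $f_i$ is, which is the condition used in \cite{GC}. For nonnegative losses one may take $\Delta$ to be the initial loss.

\begin{Assumption}\label{as:data}
Let $\bar k=\min\{P,J\}$ and $1\ge\lambda_1\ge\dots\ge\lambda_{\bar k}\ge0$. The $k$-th largest eigenvalue of $A^\top A=\frac1S\sum_iB_i^\top B_i$ is at most $\lambda_k$. Moreover, $\|A_n\|\le B_{\max}$ for all $n$, where $B_{\max}\ge1$.
\end{Assumption}

We assume throughout that $\eps^2\le\lambda_1L\Delta$. The central quantity of the paper is
\begin{equation}\label{kstar}
k_\star\triangleq\max\{k\in[\bar k]:\ k\eps^2\le DL\Delta\lambda_k\}.
\end{equation}

\section{Proposed LUPS Algorithm}\label{sec:alg}

\subsection{Review of Variable Sum Tracking}

In MUST, each agent keeps an estimate $z$ of $Ax$. After a local step $\delta x$, agent $n$ adds $NA_n\delta x$ to $z$, because it cannot compute $A\delta x$. The error can be as large as the step itself, so the local steps must remain short.

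Suppose instead that an agent knows $AV$ for a matrix $V$ with orthonormal columns. It can then move $x$ within the range of $V$, and move $\theta$ freely, with no tracking error. If this range captures the $k$ leading singular directions of $A$, then $F$ is $\mathcal O(L\lambda_{k+1})$-smooth in the remaining directions. The steps that need communication can therefore be long.

\subsection{Proposed LUPS Algorithm}

Fix any agent as the root of a breadth-first tree. We write $[Ax]$ for a vector that the root obtains from the network and that satisfies $\|[Ax]-Ax\|\le\eta\|x\|$. The same notation is used for $A^\top$, and column by column for matrices. Algorithm \ref{alg} uses $k=k_\star$ and
\begin{equation}\label{par}
\begin{gathered}
\nu=\min\Big\{1,\frac{(k+1)\eps^2}{DL\Delta}\Big\},\qquad
q=\big\lceil\log\big(1+200(k+2)\sqrt J\big)\big\rceil,\\
\eta=\min\Big\{\frac{\nu^q}{4q},\frac{\eps^2}{80L\Delta\sqrt{k+2}}\Big\}.
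\end{gathered}
\end{equation}
Only the bracketed products need communication, and only the root needs the losses.

\begin{algorithm}[t]
\caption{Proposed LUPS algorithm for solving \eqref{prob}, as run by the root}\label{alg}
\begin{algorithmic}[1]
\STATE Draw a standard Gaussian matrix $Y\in\R^{J\times(k+2)}$. Repeat $q$ times: $Y\leftarrow[A^\top[AY]]$.
\STATE Let $V$ be an orthonormal basis of the range of $Y$. Set $U=[AV]$ and $\Pi=I-VV^\top$.
\STATE Set $x=0$, $z=0$ and $\theta=\theta^0$.
\LOOP
\STATE Compute $(g_z,g_\theta)=\nabla\Phi(z,\theta)$ and $v=(U^\top g_z,g_\theta)$.
\IF{$\|v\|>\eps/2$}
\STATE \emph{Local step:} $x\leftarrow x-VU^\top g_z/L$, \ $z\leftarrow z-UU^\top g_z/L$, \ $\theta\leftarrow\theta-g_\theta/L$.
\ELSE
\STATE Set $u=\Pi[A^\top g_z]$. If $\|u\|\le\eps/2$, broadcast $(x,\theta)$ and stop.
\STATE \emph{Global step:} $x\leftarrow x-u/(2L\nu)$, \ $z\leftarrow z-[Au]/(2L\nu)$.
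\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Communication Complexity Analysis}

\begin{Theorem}\label{thm:up}
Suppose that Assumptions \ref{as:net} to \ref{as:data} hold. With probability at least $0.99$, LUPS delivers an $\eps$-stationary point to all agents within
\[
\mathcal O\big((D+k_\star)\log(2J)\big)
\]
rounds. It uses $\beta=\mathcal O((P+J+K)\log^2Z)$ bits per message and $\mathcal O(L\Delta/\eps^2)$ evaluations of $\nabla\Phi$.
\end{Theorem}

\begin{Theorem}\label{thm:low}
There is a universal constant $c>0$ with the following property. Fix any graph and any parameters as in Assumptions \ref{as:net} to \ref{as:data}, with $K\ge P$ and $\beta\ge P$. If a protocol solves the problem in $R$ rounds, then for every $k\in[\bar k]$,
\begin{equation}\label{low}
R\ \ge\ \max\Big\{D,\ \frac{c}{\log^3(2P)}\min\Big\{\frac{kP}{\beta},\ \frac{DL\Delta\lambda_k}{\eps^2}\Big\}\Big\}.
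\end{equation}
This holds even if at most two agents have data, and they own disjoint rows and disjoint columns of $A$. If $S\lambda_k\le1$, it holds even if, in addition, every $f_i$ is $L$-smooth and $\|B_i\|\le1$.
\end{Theorem}

The proof shows that the condition $K\ge P$ can be dropped when $S=1$. Taking $k=k_\star$ in \eqref{low} and using \eqref{kstar} gives the following characterization.

\begin{Corollary}\label{cor:opt}
Let $J\le P=K$, and let $\beta$ be as in Theorem \ref{thm:up}. For every connected graph and every sequence $(\lambda_k)$, the optimal number of rounds is $\widetilde\Theta(D+k_\star)$.
\end{Corollary}

The motivating case of \cite{GC} is a neural network with a dense first layer. All neurons of this layer see the same input, so they can share one subspace.

\begin{Corollary}\label{cor:dense}
Let $B_{n,i}=I_M\otimes a_{n,i}^\top$, where $a_{n,i}\in\R^{J_0}$ and $\|\sum_na_{n,i}\|\le1$. Let every $f_i$ be $L$-smooth, and let $\eps^2\le L\Delta$. With $\beta$ as in Theorem \ref{thm:up}, on every connected graph and for every width $M$, the optimal number of rounds in the worst case over $S$, $J_0$ and $K$ is
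\[
\widetilde\Theta\Big(D+\frac1\eps\sqrt{\frac{DL\Delta}{M}}\Big).
\]
\end{Corollary}

The proof is given in Appendix \ref{app:dense}.

\begin{Remark}[Impact of the spectrum]\rm
If $\lambda_k=k^{-a}$, then $k_\star\le(DL\Delta/\eps^2)^{1/(1+a)}$. The normalization $\|A\|_F\le1$ implies the case $a=1$, and the hard instances for that case satisfy $\|A\|_F\le1$. This gives Table \ref{tab}. If $\lambda_k=1$ for all $k$, then $k_\star\approx\min\{\bar k,DL\Delta/\eps^2\}$. In that case, up to logarithmic factors, one can do no better than running GD or collecting all the data.
\end{Remark}

\begin{Remark}[Impact of network connectivity]\rm
The factor $\sqrt D$ arises because the $k+2$ products in each step of line 1 can be pipelined, whereas every global step has to cross the network. If the graph has a doubly stochastic mixing matrix $W$ with $\lambda_w=\|W-\bm1\bm1^\top/N\|<1$, then $W^t$ is entrywise positive once $\lambda_w^t<1/N$. Hence $D\le1+\ln N/(1-\lambda_w)$.
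\end{Remark}

\section{Proof of Theorem \ref{thm:up}}\label{sec:up}

\subsection{Key Lemmas}

The two lemmas below are proved in Appendix \ref{app:up}. The second is a finite-precision form of randomized subspace iteration \cite{HMT}.

\begin{Lemma}[Pipelined products]\label{lem:pipe}
Let $\eta\in(0,1)$ and $\beta\ge C(P+J)\log(N(P+J)B_{\max}/\eta)$. Given $x_1,\dots,x_k$, the root can obtain $[Ax_1],\dots,[Ax_k]$ in $k+2D$ rounds. The same holds for $A^\top$.
\end{Lemma}

\begin{Lemma}[Residual curvature]\label{lem:sub}
Let $k\in[J]$, and suppose that all but $k$ eigenvalues of $A^\top A$ are at most $\nu\in(0,1]$. With $q$ and $\eta$ as in \eqref{par}, we have $\|A\Pi\|^2\le2\nu$ with probability at least $0.99$.
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:up}}

By the maximality of $k_\star$, Lemma \ref{lem:sub} applies with $\nu$ from \eqref{par}. Condition on its conclusion. Then $F$ is $L$-smooth, and it is $2L\nu$-smooth when only $x$ moves and stays in a translate of the range of $\Pi$. Put $\eta'=\eta\sqrt{k+2}$, so that $\|U-AV\|\le\eta'\le\eps^2/(80L\Delta)$.

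We show by induction that each step decreases $F$ by at least $\eps/8$ times its length. Suppose that this has held so far. Then $F(x,\theta)\le F(0,\theta^0)$, and the steps have total length at most $8\Delta/\eps$. It follows that
\[
\|z-Ax\|\le8\eta'\Delta/\eps,\qquad\|\nabla\Phi(Ax,\theta)\|\le\sqrt{2L\Delta}\le\sqrt2L\Delta/\eps .
\]
Let $v^*=(V^\top\nabla_xF,\nabla_\theta F)$ and $u^*=\Pi\nabla_xF$. The two bounds give
\begin{equation}\label{err}
\max\{\|v-v^*\|,\|u-u^*\|\}\le(8+\sqrt2+8\eta')\eta'L\Delta/\eps\le\eps/8 .
\end{equation}
Write $(w,w^*,L_w)=(v,v^*,L)$ for a local step and $(u,u^*,2L\nu)$ for a global step. The step has length $\|w\|/L_w$, and $\|w\|>\eps/2$. By smoothness and \eqref{err}, it decreases $F$ by at least
\[
\frac{\langle w^*,w\rangle-\|w\|^2/2}{L_w}\ \ge\ \frac{\|w\|^2}{4L_w}\ \ge\ \frac\eps8\cdot\frac{\|w\|}{L_w}.
\]
This completes the induction.

Each step therefore decreases $F$ by at least $\eps^2/(16L_w)$. There are at most $16L\Delta/\eps^2$ local steps, and at most $32L\nu\Delta/\eps^2\le32(k_\star+1)/D$ global steps. By Lemma \ref{lem:pipe}, the loop takes $\mathcal O(D+k_\star)$ rounds, and lines 1--2 take $\mathcal O(q(D+k_\star))$ rounds.

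At termination, \eqref{err} gives $\|\nabla F\|\le\sqrt2\cdot5\eps/8<0.9\eps$. The root broadcasts $(x,\theta-\theta^0)$, whose norm is at most $8\Delta/\eps$, with accuracy $\eps/(10L)$. The rounded point is $\eps$-stationary. Since $\log(1/\eta)=\mathcal O(\log^2Z)$, the stated value of $\beta$ suffices. \done

\section{Proof of Theorem \ref{thm:low}}\label{sec:low}

\subsection{Key Lemmas}

The proof has three parts: a hard communication game, a smooth landscape whose stationary points reveal the answer to the game, and a representation of this landscape in the form \eqref{prob}. The lemmas are proved in Appendices \ref{app:game} to \ref{app:emb}.

\paragraph{A chain of locks.}
Let $C_1$ be a sufficiently large universal constant. Fix integers $T,m,b,r$, with $m$ a power of two, such that
\begin{equation}\label{cond}
3\le T\le m\le b,\qquad r\ge C_1\log b,\qquad b\ge C_1r\log b .
\end{equation}
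A \emph{table} $\ta=(\ta_{g,i})$ is an $r\times m$ array of $b$-bit cells. A \emph{key} $s=(s(1),\dots,s(2r))\in[m]^{2r}$ is identified with a string of $\ell=2r\log m$ bits. It reads the $r$ cells $\ta[s]=(\ta_{g,s(g)})_{g\in[r]}$. We use a function $e(\ta,s)\in\{0,1\}^{3\ell}$ that depends only on $s$ and $\ta[s]$.

Draw two tables $\ta,\tb$, keys $s_1,\dots,s_{T+1}$, and a function $\tau$ from keys to $\{0,1\}^{2\ell}$, all uniformly and independently. For $t\in[T]$, \emph{lock} $t$ is the string
\begin{equation}\label{lock}
\tc_t=e(\ta,s_t)\oplus e(\tb,s_t)\oplus(\tau(s_t),s_{t+1}).
\end{equation}
Alice receives $\ta$, Bob receives $\tb$, and $(\tau,s_1,\tc_1,\dots,\tc_T)$ is public.

A \emph{record} $\xi$ consists of a key $s$ and claimed values of $\ta[s]$ and $\tb[s]$. It is the \emph{true record} of $s$ if these values are correct. From a record, anyone can evaluate $\tc_t\oplus e(\ta,s)\oplus e(\tb,s)$ using the claimed values. We say that $\xi$ \emph{opens} lock $t$ if the first $2\ell$ bits of the result equal $\tau(s)$. The last $\ell$ bits are denoted by $\mathrm{next}_t(\xi)$.

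\begin{Lemma}[Hardness of the chain]\label{lem:game}
Under \eqref{cond}, the function $e$ can be chosen so that the following hold.
\begin{itemize}
\item[(a)] With probability at least $0.99$, for every $t$, the only key whose true record opens lock $t$ is $s_t$.
\item[(b)] Suppose that Alice and Bob, using shared randomness, exchange at most $T-2$ alternating messages of fixed lengths, with at most $rmb/32$ bits in total. Then the last message equals $s_T$ with probability at most $0.01$.
\end{itemize}
\end{Lemma}

The game combines alternating extraction \cite{DP} with locally computable extractors \cite{NZ,Vad04}. As in the communication complexity of local search \cite{BDN}, a position in the chain must also be verifiable from a small part of the inputs. The public locks provide this, and the main work is to show that they create no shortcut.

\paragraph{A landscape that uses few keys at a time.}
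The classical hard function of \cite{CDHS} stores its whole history in the current point. We cannot use it, because one vector $Ax$ is too short to carry the records of all $T$ keys. We therefore arrange the keys in a tree of logarithmic depth, where a node can replace its entire left subtree. A different recursive construction is used for oracle lower bounds in fixed dimension in \cite{d7}.

The tree has levels $1,\dots,2h$, with the root at level $2h$ and the leaves at level $1$. A node at an even level has only a left child. A node at an odd level $j\ge3$ has a left and a right child. There are $T=2^{h+1}-2$ nodes. We number them in order (left subtree, node, right subtree), so the root is node $T$. Let $j(t)$ be the level of node $t$, and put $\rho_t=2^{j(t)/4}$.

Each node carries three functions: a \emph{switch} $a_t\in[0,1]$, a \emph{well} $\omega_t\in[0,\rho_t]$ and a \emph{pull} $\pi_t\in[0,7\rho_t]$. Writing $\Lc$ and $\Rc$ for the children of $t$, define
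\begin{equation}\label{tree}
\begin{aligned}
d_t&=a_td_\Rc,\qquad\qquad\Gamma_t=\Gamma_\Lc+\Gamma_\Rc+8\rho_t,\\
G_t&=(1-a_t)(G_\Lc-d_\Lc\pi_t)+a_t(G_\Rc-\Gamma_\Lc-7\rho_t)-\omega_t .
\end{aligned}
\end{equation}
A missing child has $d=1$ and $G=\Gamma=0$. Informally, $d_\Lc=1$ signals that the left subtree is finished. This activates the pull, which turns the switch on and passes control to the right subtree.

For $\kappa\in(0,1/3]$, fix nonincreasing $C^2$ functions $\chi,\omega,\pi$ on $[0,\infty)$, constant on $[0,\kappa/2]$, such that
\begin{itemize}
\item $\chi=1$ on $[0,\kappa]$, and $\chi=0$ on $[2\kappa,\infty)$;
\item $\omega'=-1$ on $[\kappa,2\kappa]$, and $\omega=0$ on $[3\kappa,\infty)$;
\item $\pi'=-1$ on $[\kappa,6]$, and $\pi=0$ on $[7,\infty)$;
\item $|\omega'|,|\pi'|\le1$; \ $|\chi'|,|\omega''|,|\pi''|\le C/\kappa$; \ and $|\chi''|\le C/\kappa^2$.
\end{itemize}
Let $p_1,\dots,p_T$ be unit vectors, and let $y=(y_1,\dots,y_{2h})$ have one vector block per level. Put $\delta_t=\|y_{j(t)}/\rho_t-p_t\|$ and
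\begin{equation}\label{land}
\begin{gathered}
a_t=\chi(\delta_t),\qquad\omega_t=\rho_t\,\omega(\delta_t),\qquad\pi_t=\rho_t\,\pi(\delta_t),\\
H(y)=G_T+\Psi(y),\qquad\Psi(y)=\tfrac12\textstyle\sum_{j}\big(\|y_j\|-2\cdot2^{j/4}\big)_+^2 .
\end{gathered}
\end{equation}

\begin{Lemma}[Landscape]\label{lem:land}
Parts (a) and (b) hold for arbitrary switches, wells and pulls with the ranges stated before \eqref{tree}.
\begin{itemize}
\item[(a)] We have $-60T\le G_T\le0$. Suppose that at some point, for all $t$ and $i=1,2$, the $i$-th derivatives of $a_t$, $\omega_t/\rho_t$ and $\pi_t/\rho_t$ have norm at most $(\gamma/\rho_t)^i$. Then $\|\nabla^2G_T\|\le Ch\gamma^2$ at that point.
\item[(b)] $G_T$ is affine in $(\pi_1,\dots,\pi_T)$. For $t>1$, the coefficient of $\pi_t$ contains the factor $a_{t-1}$.
\item[(c)] For the choice \eqref{land}, $\|\nabla H(y)\|<1$ implies $\delta_T<\kappa$.
\end{itemize}
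\end{Lemma}

\paragraph{A public loss.}
The function $H$ will depend on the secret keys. The next lemma writes it as a public function of a private linear map.

\begin{Lemma}[Embedding]\label{lem:emb}
There is a universal constant $C_0\ge1$ with the following property. Let \eqref{cond} hold with $T=2^{h+1}-2$, and put $\kappa=1/(48C_0\sqrt r)$. Using additional independent public randomness, one can construct
\begin{itemize}
\item fixed unit vectors $p(s)\in\R^{4rm}$, one for each key, at pairwise distance at least $r^{-1/2}$;
\item a matrix $Q=\mathrm{diag}(Q_\ta,Q_\tb)$ of size $(4rm+12rb)\times4rm$, where Alice can compute $Q_\ta$ and Bob can compute $Q_\tb$;
\item a function $\Phi_0$ that depends only on public data, is $L_0$-smooth with $L_0=Chr$, and satisfies $\Phi_0(0)-\inf\Phi_0\le60T$.
\end{itemize}
With probability at least $0.98$, we have $\|Q\|\le C_0$ and $\Phi_0((I_{2h}\otimes Q)y)=H(y)$ for all $y$, where $H$ is built from $p_t=p(s_t)$.
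\end{Lemma}

\subsection{Proof of Theorem \ref{thm:low}}

Choose two agents at distance $D$, and call them Alice and Bob. All other agents receive zero shares. By induction on $t$, the round-$t$ broadcast of an agent at distance $j\ge1$ from Bob is determined by Alice's share, the public data, the randomness, and Bob's broadcasts up to round $t-j$. The same holds with the roles exchanged.

\paragraph{Step 1: the bound $R\ge D$.}
Give Bob the data $B_i=\pm\sqrt{\lambda_1}e_1e_1^\top$, with the same sign for all $i$. Let $f_i(z,\theta)=\frac L2(e_1^\top z-\sqrt{2\Delta/L})^2$. At every point, the gradients for the two signs differ by $2\sqrt{2L\Delta\lambda_1}>2\eps$, so no point is $\eps$-stationary for both. If $R<D$, Alice's output does not depend on the sign. Hence $R\ge D$.

\paragraph{Step 2: parameters.}
Put $\lambda=\lambda_k$, $\Lambda=\log(2P)$ and $R_0=\min\{kP/\beta,DL\Delta\lambda/\eps^2\}\le k$. Suppose for a contradiction that $D\le R<cR_0/\Lambda^3$. Then $P\ge k\ge\Lambda^3/c$, so $P$ is large when $c$ is small.

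Let $h$ be the least integer such that $T=2^{h+1}-2\ge2\lceil R/D\rceil+3$. Then $T\le16R/D$. Let $r=\lceil C_1\Lambda\rceil$ and $b=\lfloor P/(32r\Lambda)\rfloor$, and let $m$ be the largest power of two not exceeding $k/(32r\Lambda)$. We have
\[
T\le\frac{16ck}{\Lambda^3},\qquad m\ge\frac{k}{C\Lambda^2},\qquad b\ge\frac{P}{C\Lambda^2},\qquad rmb\ge\frac{kP}{C\Lambda^3},\qquad R\beta\le\frac{ckP}{\Lambda^3}.
\]
For sufficiently small $c$, it follows that \eqref{cond} holds, that $h\le\Lambda$, and that
\begin{equation}\label{bits}
2R\beta+\ell\le rmb/32 .
\end{equation}
The matrix $I_{2h}\otimes Q$ has $8hrm\le k$ columns and at most $32hrb\le P$ rows.

\paragraph{Step 3: scaling.}
Let $A=(\sqrt\lambda/C_0)(I_{2h}\otimes Q)$, padded with zeros to size $P\times J$. Alice owns the copies of $Q_\ta$, and Bob owns the copies of $Q_\tb$. Put $L'=L/6$ and $\vartheta=3\eps C_0L_0/(L'\sqrt\lambda)$. Ignoring the padded coordinates, define
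\[
\Phi_1(z)=\frac{L'\vartheta^2}{L_0}\,\Phi_0(z/\vartheta).
\]
This function is $L'$-smooth. For sufficiently small $c$, it satisfies
\[
\Phi_1(0)-\inf\Phi_1\le\frac{CT\Lambda^2\eps^2}{L\lambda}\le Cc\Delta\le\Delta .
\]
On the event of Lemma \ref{lem:emb}, $A$ has rank at most $k$ and $\|A\|^2\le\lambda$, so Assumption \ref{as:data} holds. On the same event,
\begin{equation}\label{scale}
\|A^\top\nabla\Phi_1(Ax)\|=3\eps\|\nabla H(y)\|,\qquad y=\sqrt\lambda\,x/(C_0\vartheta).
\end{equation}

\paragraph{Step 4: splitting the loss into samples.}
If $S=1$, we may take $f_1=\Phi_1$. In general, we use $P$ coordinates of $\theta$, written as $\theta=(\theta_1,\dots,\theta_S)$ with $\theta_i\in\R^M$, and ignore the rest. Define
\[
\psi(\zeta)=\max_w\{\Phi_1(w)-L'\|w-\zeta\|^2\},\qquad
f_i(z,\theta)=\psi(\sqrt\lambda\,\theta)+L'\|z-\sqrt{S\lambda}\,\theta_i\|^2 .
\]
The maximization is strongly concave. Its solution is characterized by $\zeta=w-\nabla\Phi_1(w)/(2L')$, so it is a $2$-Lipschitz function of $\zeta$. Since $\nabla\psi(\zeta)=2L'(w-\zeta)=\nabla\Phi_1(w)$, the function $\psi$ is $2L'$-smooth. Therefore
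\[
\Phi(z,\theta)=\psi(\sqrt\lambda\,\theta)+L'\|z-\sqrt\lambda\,\theta\|^2
\]
is $L$-smooth. If $S\lambda\le1$, then each $f_i$ is also $L$-smooth, and $\|B_i\|\le\sqrt S\|A\|\le1$.

We have $\Phi(z,\theta)\ge\Phi_1(z)$, with equality when $\sqrt\lambda\,\theta=z-\nabla\Phi_1(z)/(2L')$. Choose $\theta^0$ to give equality at $z=0$. Then Assumption \ref{as:loss} holds.

Let $w$ be the maximizer for $\zeta=\sqrt\lambda\,\theta$. Then $\nabla_\theta\Phi=2L'\sqrt\lambda(w-z)$ and $\nabla_z\Phi=\nabla\Phi_1(w)-2L'(w-z)$. Hence $\|\nabla_z\Phi-\nabla\Phi_1(z)\|\le\frac3{2\sqrt\lambda}\|\nabla_\theta\Phi\|$. At an $\eps$-stationary point of $F$, this gives
\[
\|A^\top\nabla\Phi_1(Ax)\|\le\|\nabla_xF\|+\tfrac32\|\nabla_\theta F\|<3\eps .
\]
By \eqref{scale} and Lemma \ref{lem:land}(c), $y_{2h}/\rho_T$ is within $\kappa$ of $p(s_T)$. This determines $s_T$.

\paragraph{Step 5: reduction to the game.}
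The losses and $\theta^0$ depend only on public data, so Alice and Bob can simulate the protocol. Divide its rounds into $\lceil R/D\rceil$ epochs of at most $D$ rounds. By the observation at the start of the proof, each of them can compute all of their broadcasts in an epoch from the other's broadcasts in earlier epochs. Each epoch thus needs two messages. Finally, Alice sends the key determined by her output.

There are at most $T-2$ messages, and by \eqref{bits} they contain at most $rmb/32$ bits. The last message equals $s_T$ with probability at least $0.98\cdot\frac23$. This contradicts Lemma \ref{lem:game}(b). \done

\section{Extension to Local SGD}\label{sec:sgd}

We now limit the local work to $E$ stochastic gradient steps per round on average, in addition to one full gradient per global step. As in \cite{GC}, messages in this section are real vectors, so $\eta=0$.

\begin{Assumption}\label{as:var}
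For $i$ uniform in $[S]$, the gradient of $(x,\theta)\mapsto f_i(B_ix,\theta)$ has variance at most $\sigma^2$ at every point.
\end{Assumption}

From $z$ and $U$, the root can compute $(V^\top B_i^\top\nabla_zf_i,\nabla_\theta f_i)$. This is an unbiased estimate of $v^*$ with variance at most $\sigma^2$. Replace the loop of Algorithm \ref{alg} by $T$ phases. In phase $t$, the root draws an independent geometric variable $E_t\in\{0,1,\dots\}$ with mean $DE$, and takes $E_t$ local SGD steps with stepsize
\[
\gamma=\min\Big\{\frac1L,\sqrt{\frac{2\Delta}{L\sigma^2DET}}\Big\}.
\]
It stores the resulting point and then takes one global step. The output is a stored point chosen uniformly at random.

\begin{Theorem}\label{thm:sgd}
Suppose that Assumptions \ref{as:net} to \ref{as:var} hold, and condition on the event of Lemma \ref{lem:sub}. For every $E\ge1$, the output satisfies
\[
\Ex\|\nabla F\|^2\le\frac{4L\Delta}{DET}+3\sigma\sqrt{\frac{L\Delta}{DET}}+\frac{8(k_\star+1)\eps^2}{DT}.
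\]
Hence the number of rounds needed for $\Ex\|\nabla F\|^2\le\eps^2$ is
\[
\mathcal O\Big((D+k_\star)\log(2J)+\frac1E\Big(\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{\eps^4}\Big)\Big).
\]
\end{Theorem}

\noindent{\bf Proof:} A local SGD step decreases $F$ in expectation by at least $\frac\gamma2\|v^*\|^2-\frac12\gamma^2L\sigma^2$. The geometric law satisfies $\Pr(E_t>j)=DE\cdot\Pr(E_t=j)$. Summing over $j$ shows that the local steps of phase $t$ decrease $F$ in expectation by at least $DE(\frac\gamma2\Ex\|v_t^*\|^2-\frac12\gamma^2L\sigma^2)$, where the subscript $t$ refers to the stored point. The global step decreases $F$ by at least $\|u_t^*\|^2/(4L\nu)$. Therefore
\[
\frac{\gamma DE}2\sum_{t=1}^T\Ex\|v_t^*\|^2+\frac1{4L\nu}\sum_{t=1}^T\Ex\|u_t^*\|^2\le\Delta+\tfrac12DET\gamma^2L\sigma^2\le2\Delta .
\]
Since $\|\nabla F\|^2=\|v^*\|^2+\|u^*\|^2$, we obtain $\Ex\|\nabla F\|^2\le4\Delta/(\gamma DET)+8L\nu\Delta/T$. Substituting $\gamma$ and $\nu$ gives the first claim. The second follows because each phase takes $\mathcal O(D)$ rounds. \done

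The local steps are taken by the root alone, so this bound does not contain the factor $1/N$ of \cite{GC}.

\section{Conclusion}\label{sec:con}

We have shown that the worst-case number of rounds for non-convex learning over hybrid data is $\widetilde\Theta(D+k_\star)$. The benefit of local updates is thus governed by the spectrum of the pooled data. For normalized data they reduce the number of rounds from $D/\eps^2$ to about $D+\sqrt D/\eps$, and no further local computation or coding of messages improves this by more than logarithmic factors.

The results concern messages that can hold the first-layer outputs of all samples, as in MUST. For $S>1$, the lower bound uses a model with $K\ge SM$. We leave open the complexity for much shorter messages and for models with small $K$.

\appendix

\section{Proofs of Lemmas \ref{lem:pipe} and \ref{lem:sub}}\label{app:up}

{\bf Proof of Lemma \ref{lem:pipe}:} The root normalizes $x_j$, rounds it to $\tilde x_j$ with error at most $\eta/2$, and broadcasts it in round $j$. An agent $n$ at depth $t$ forwards it in round $j+t$. The agent also rounds $A_n\tilde x_j$ to a grid of spacing $\eta/(N\sqrt{P+J})$, adds the sums received from its children, and broadcasts the result in round $j+2D-t$. Sums on the grid are exact, and $\|A\|\le1$, so the total error is at most $\eta$ before rescaling by $\|x_j\|$. Each agent sends at most two vectors per round. \done

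\medskip\noindent
{\bf Proof of Lemma \ref{lem:sub}:} Write $\Sigma=A^\top A=V_1\Sigma_1V_1^\top+\Sigma_2$, where $V_1$ contains the $k$ leading eigenvectors and $\|\Sigma_2\|\le\nu$. Let $\Omega$ be the initial Gaussian matrix. After line 1, we have $Y=\Sigma^q\Omega+\Xi$ with
\[
\|\Xi\|_F\le\big((1+\eta)^{2q}-1\big)\|\Omega\|_F\le\nu^q\|\Omega\|_F .
\]
The $k\times(k+2)$ Gaussian matrix $\Omega_1=V_1^\top\Omega$ has full row rank almost surely. The formula for the mean of an inverse Wishart matrix gives $\Ex\|\Omega_1^\dagger\|_F^2=k$ (see \cite{HMT}). From $\Pi Y=0$ we get $\Pi V_1\Sigma_1^q=-\Pi(\Sigma_2^q\Omega+\Xi)\Omega_1^\dagger$. Hence
\[
\|\Pi\Sigma^q\|\le\nu^q\big(1+2\|\Omega\|_F\|\Omega_1^\dagger\|_F\big).
\]
By the Cauchy--Schwarz and Markov inequalities, $\|\Omega\|_F\|\Omega_1^\dagger\|_F\le100(k+2)\sqrt J$ with probability at least $0.99$. In that case $\|\Pi\Sigma^q\|\le(2\nu)^q$. For a unit vector $u$ in the range of $\Pi$, Jensen's inequality gives $(u^\top\Sigma u)^q\le u^\top\Sigma^qu\le(2\nu)^q$. \done

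\section{Proof of Lemma \ref{lem:game}}\label{app:game}

Let $n_0=rmb$. The \emph{density} of a set of tables is its size divided by $2^{n_0}$. Distances between laws are in total variation. By \eqref{cond}, we have $3T\ell\le n_0/32$, and $r$ and $b$ are large when $C_1$ is large. We use the following counting fact.

\begin{quote}
(F) Let $\ta$ be uniform on a set $X$, and let a function on $X$ take at most $2^{n_0/16}$ values. Except with probability $2^{-n_0/16}$, the fiber containing $\ta$ has size at least $2^{-n_0/8}|X|$.
\end{quote}

\paragraph{Choice of $e$.}
We use the existence of strong extractors \cite[Theorem 6.17]{Vad12}. For inputs of $n$ bits, there is a function $\mathrm{Ext}$ such that $(\text{seed},\mathrm{Ext}(X,\text{seed}))$ is within $\delta$ of uniform for every $X$ of min-entropy at least $k_0$ and an independent uniform seed. It suffices that the seed have at least $\log n+2\log(1/\delta)+C$ bits and the output at most $k_0-2\log(1/\delta)-C$ bits.

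Take $n=rb$, $k_0=b/3$ and $\delta=2^{-r/4}$. By \eqref{cond}, a seed of $r\log m$ bits and an output of $3\ell$ bits are allowed. Define
\[
e(\ta,s)=\mathrm{Ext}\big(\ta[s],(s(r+1),\dots,s(2r))\big).
\]

\paragraph{Claim 1.}
\emph{If $\ta$ is uniform on a set of density at least $2^{-n_0/4}$ and $s$ is an independent uniform key, then $(s,e(\ta,s))$ is within $b^{-3}/2$ of uniform.}

Order the cells. Let $I_j$ be minus the logarithm of the conditional probability of the value of cell $j$, given the earlier cells. Then $\sum_jI_j\ge3n_0/4$ always, and $\Pr(I_j>3b/2)\le2^{-b/2}$. Call cell $j$ \emph{rich} if $I_j\ge b/2$. If no $I_j$ exceeds $3b/2$, at least a quarter of the cells are rich. By the AM--GM inequality over the rows, $s$ then reads no rich cell with probability at most $(3/4)^r$.

Fix $s(1),\dots,s(r)$. A given cell is rich and equal to a given value with probability at most $2^{-b/2}$. Replace $\ta[s]$ by a fresh uniform string whenever no rich cell is read. The resulting variable takes each value with probability at most $(r+1)2^{-b/2}\le2^{-b/3}$, and it is independent of the seed. The distance in the claim is therefore at most $rm2^{-b/2}+(3/4)^r+2^{-r/4}\le b^{-3}/2$.

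\paragraph{Claim 2.}
\emph{Let $\ta$ be uniform on a set of density at least $2^{-n_0/8}$, and let $\varphi(\ta)$ be a string of a fixed length at most $n_0/32$. For at most $T$ independent uniform keys $s_i'$, the tuple $(\varphi(\ta),(s_i',e(\ta,s_i'))_i)$ is within $Tb^{-3}$ of $\varphi(\ta)$ followed by independent uniform strings.}

Condition on the first $i-1$ keys, on their outputs, and on $\varphi(\ta)$. For fixed keys, the outputs and $\varphi(\ta)$ take at most $2^{n_0/16}$ values. By (F), except with probability $2^{-n_0/16}$, the table is then uniform on a set of density at least $2^{-n_0/4}$. By Claim 1, the $i$-th pair is on average within $b^{-3}$ of uniform. Summing over $i$ proves the claim.

\paragraph{Proof of (a).}
Lock $t$ depends on $\tau$ only through $\tau(s_t)$. Hence the true record of a key $s\ne s_t$ opens it with probability $2^{-2\ell}$. A union bound gives a failure probability of at most $T2^{-\ell}\le0.01$.

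\paragraph{Proof of (b).}
Fix $\tau$ and the shared randomness. Let $\tm_1,\tm_2,\dots$ be the messages. Put $\alpha_t=e(\ta,s_t)$ and $\alpha_t'=e(\tb,s_t)$, and let $\zeta=(s_{\le T+1},\alpha_{\le T},\alpha'_{\le T})$. The locks $\tc$ are a function of $\zeta$.

Let $X_j^t$ be the set of tables $\hat\ta$ with two properties:
\begin{itemize}
\item $e(\hat\ta,s_i)=\alpha_i$ for all $i\le t$;
\item each of Alice's messages among $\tm_{<j}$ is the one that she would send with table $\hat\ta$, given $s_1$, $\tc$ and the preceding messages.
\end{itemize}
Define Bob's sets in the same way. Given $(\zeta,\tm_{<j})$, the two tables are independent, and $\ta$ is uniform on $X_j^T$. So if Alice speaks at step $j$, then $\tm_j$ is the value of her message function $\varphi_j$ at a uniform element of $X_j^T$. We call this the \emph{real} process.

In the \emph{ideal} process, $\zeta$ is uniform, and $\tm_j$ is the value of $\varphi_j$ at a fresh uniform element of $X_j^j$. It is a default string if this set is empty. Bob's messages are generated in the same way. Thus step $j$ uses only the first $j$ constraints on the table.

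In the ideal process, the keys, $\alpha$ and $\tc$ are independent and uniform. By \eqref{lock}, $\alpha_i'$ is a function of $(\tc_i,\alpha_i,s_i,s_{i+1})$. By induction on $j$,
\begin{equation}\label{ind}
\tm_{<j}\ \text{is a function of}\ (\tc,s_{\le j},\alpha_{<j})\ \text{and independent randomness}.
\end{equation}
Taking $j\le T-1$ shows that the whole ideal transcript is independent of $s_T$. Its last message equals $s_T$ with probability at most $2^{-\ell}$.

We now couple the two processes. By Claim 2 with constant $\varphi$, applied to each table, the two copies of $\zeta$ can be made equal except with probability $2Tb^{-3}$. As long as the histories agree, we couple the next messages maximally.

Suppose that Alice speaks at step $j$; the case of Bob is symmetric. In the ideal process, condition on $(\tc,s_{\le j},\alpha_{\le j},\tm_{<j})$. This fixes $X_j^j$ and $\varphi_j$. By \eqref{ind}, the later constraints $O=(s_i,\alpha_i)_{j<i\le T}$ remain uniform. For $\hat\ta$ uniform on $X_j^j$, the ideal rule draws from the law of $\varphi_j(\hat\ta)$. The real rule draws from that law conditioned on $\hat\ta$ satisfying $O$, and we define it arbitrarily when no table does.

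Call $X_j^j$ \emph{dense} if its density is at least $2^{-n_0/8}$. In that case Claim 2 applies to the constraints generated from $\hat\ta$ by uniform keys. Their joint law with $\varphi_j(\hat\ta)$ is within $Tb^{-3}$ of the product of the uniform law and the law of $\varphi_j(\hat\ta)$. In particular, their marginal law is within $Tb^{-3}$ of uniform. By the triangle inequality, the distance between the two rules, averaged over uniform $O$, is at most $2Tb^{-3}$. Hence the probability that the first disagreement occurs at step $j$ with a dense set is at most $2Tb^{-3}$.

If the first disagreement occurs with a set that is not dense, then this set also occurs in the real process. In that process, fix $\tb$ and the keys. The map from $\ta$ to $\alpha$ and the full transcript takes at most $2^{n_0/16}$ values. Its fiber at $\ta$ is contained in every $X_j^j$. By (F), all of Alice's sets are dense except with probability $2^{-n_0/16}$, and the same holds for Bob.

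Altogether, the real success probability is at most $2^{-\ell}+2T^2b^{-3}+2^{1-n_0/16}\le0.01$. \done

\section{Proof of Lemma \ref{lem:land}}\label{app:land}

\paragraph{Proof of (a).}
Induction on \eqref{tree} gives $-\Gamma_t\le G_t\le0$. The subtree of a node at level $j$ has at most $\sqrt2\cdot2^{(j-i)/2}$ nodes at level $i$. Hence
\[
\Gamma_t\le8\sqrt2\,\rho_t^2\sum_{i\ge1}2^{-i/4}\le60\rho_t^2 .
\]
Since $\rho_T^2=2^h\le T$, the range bound follows.

Write $G_t=(1-a_t)G_\Lc+a_tG_\Rc+\mathcal E_t$, where
\[
\mathcal E_t=-(1-a_t)d_\Lc\pi_t-a_t(\Gamma_\Lc+7\rho_t)-\omega_t .
\]
Nodes at even levels have no right child. So $d_\Lc$ is a product of at most two switches, each of scale at least $\rho_t/\sqrt2$. It follows that $\|\nabla\mathcal E_t\|\le C\gamma\rho_t$ and $\|\nabla^2\mathcal E_t\|\le C\gamma^2$. The product rule gives
\[
\|\nabla G_t\|\le\max\{\|\nabla G_\Lc\|,\|\nabla G_\Rc\|\}+C\gamma\rho_t .
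\]
Summing the geometric series over the levels yields $\|\nabla G_t\|\le C\gamma\rho_t$. Differentiating once more,
\[
\|\nabla^2G_t\|\le\max\{\|\nabla^2G_\Lc\|,\|\nabla^2G_\Rc\|\}+\frac{2\gamma}{\rho_t}\|\nabla G_\Rc-\nabla G_\Lc\|+\frac{\gamma^2}{\rho_t^2}\Gamma_t+C\gamma^2 .
\]
Each of the $2h$ levels therefore adds at most $C\gamma^2$.

\paragraph{Proof of (b).}
Unrolling the recursion gives $G_T=\sum_tw_t\mathcal E_t$. The weight $w_t$ is a product over the proper ancestors $u$ of $t$. The factor is $a_u$ if $t$ lies in the right subtree of $u$, and $1-a_u$ otherwise. So the coefficient of $\pi_t$ is $-w_t(1-a_t)d_\Lc$.

If $t$ has a left child, then $t-1$ ends the rightmost path from that child, and $a_{t-1}$ is a factor of $d_\Lc$. Otherwise, $t-1$ is the nearest ancestor whose right subtree contains $t$, and $a_{t-1}$ is a factor of $w_t$.

\paragraph{Proof of (c).}
Call node $t$ \emph{on} if $\delta_t<\kappa$, \emph{off} if $\delta_t>2\kappa$, and \emph{undecided} otherwise. Suppose that the root is not on. Walk down from the root, going right at on nodes and left at off nodes. If the walk meets an undecided node, stop and call that node $t$. Otherwise the walk leaves the tree, and we let $t$ be the last off node on it. In this second case all later nodes on the walk are on, so $d_\Lc=1$ for the left child of $t$.

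Let $j=j(t)$, and vary only the block $y_j$. The proper ancestors and descendants of $t$ use other blocks. Let $u$ be a proper ancestor of $t$, and let $u'$ be its child on the walk.
\begin{itemize}
\item If $u$ is off, then $G_u=G_{u'}-\pi_ud_{u'}+\text{const}$ and $d_u=0$.
\item If $u$ is on, then $G_u=G_{u'}+\text{const}$ and $d_u=d_{u'}$.
\end{itemize}
Consequently $G_T=G_t-\mu d_t+\text{const}$ for some constant $\mu\ge0$.

Let $\partial$ be the derivative in the unit direction of $y_j-\rho_tp_t$, which is nonzero because $\delta_t\ge\kappa$. Then
\[
\partial H=\frac{\chi'(\delta_t)}{\rho_t}\Big[G_\Rc-\Gamma_\Lc-7\rho_t-G_\Lc+d_\Lc\pi_t-\mu d_\Rc\Big]-(1-a_t)d_\Lc\pi'(\delta_t)-\omega'(\delta_t)+\partial\Psi .
\]
The bracket is nonpositive, since $G_\Rc\le0$, $G_\Lc\ge-\Gamma_\Lc$ and $\pi_t\le7\rho_t$. Also,
\[
\partial\Psi\ge(\|y_j\|-2\rho_t)_+\,\frac{\|y_j\|-\rho_t}{\|y_j\|+\rho_t}\ge\frac13(\|y_j\|-2\rho_t)_+ .
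\]
Thus all four terms of $\partial H$ are nonnegative. If $t$ is undecided, the third term equals $1$. If $t$ is off and $\delta_t\le6$, the second term equals $1$. If $\delta_t>6$, then $\|y_j\|>5\rho_t$, and the fourth term is at least $1$. In every case $\|\nabla H\|\ge1$. \done

\section{Proof of Lemma \ref{lem:emb}}\label{app:emb}

\paragraph{The matrix.}
By the Gilbert--Varshamov bound, there is a code $\mathrm{Enc}:\{0,1\}^b\to\{\pm1\}^{6b}$ whose words differ in at least a quarter of their positions. Draw public independent uniform masks $\mu_{g,i}\in\{\pm1\}^{6b}$. For $y\in\R^{[2r]\times[m]}$, define
\[
Q_\ta y=\Big(y,\ \Big(\frac1{\sqrt{6b}}\sum_{i=1}^my_{g,i}\ \mu_{g,i}\odot\mathrm{Enc}(\ta_{g,i})\Big)_{g\in[r]}\Big),
\]
where $\odot$ is the entrywise product. Define $Q_\tb$ in the same way.

For each table and each $g$, the masked codewords form a $6b\times m$ matrix of independent uniform signs. Since $m\le b$, its norm is at most $C\sqrt b$ except with probability $2e^{-b}$ \cite[Theorem 4.4.5]{Ver}. These $2r$ blocks occupy disjoint rows and columns. Hence $\|Q\|\le C_0$ with probability at least $0.99$, for a universal $C_0\ge1$.

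Let $p(s)$ have the entry $(4r)^{-1/2}$ at the positions $(g,s(g))$, $g\in[2r]$, in both halves of $\R^{4rm}$, and zeros elsewhere. The vector $Qp(s)$ depends only on the masks and on the true record of $s$. The same formula assigns a public point $\bm q(\xi)$ to every record $\xi$.

Distinct keys give $\|p(s)-p(s')\|\ge r^{-1/2}$. Distinct records with the same key give points at distance at least $(4r)^{-1/2}$, by the distance of the code. Thus the points $\bm q(\xi)$ are $8\kappa_1$-separated, where $\kappa_1=1/(16\sqrt r)=3C_0\kappa$.

\paragraph{The loss.}
Let $w=(w_1,\dots,w_{2h})$ with $w_j\in\R^{4rm+12rb}$. Let $y_j$ denote the coordinates of $w_j$ that correspond to the identity rows of $Q$. For level $j$, put $\rho=2^{j/4}$. Let $\xi_j$ be a record whose point is nearest to $w_j/\rho$, and let $s$ be its key. Put
\[
\phi_j=\chi\Big(\frac{\kappa}{\kappa_1}\|w_j/\rho-\bm q(\xi_j)\|\Big),\qquad\hat\delta_j=\|y_j/\rho-p(s)\| .
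\]
For a node $t$ at level $j$, define
\[
(a_t,\omega_t)=\begin{cases}\phi_j\cdot\big(\chi(\hat\delta_j),\ \rho\,\omega(\hat\delta_j)\big)&\text{if $\xi_j$ opens lock $t$},\\(0,0)&\text{otherwise},\end{cases}
\qquad\pi_t=\rho\,\pi\big(\|y_j/\rho-p(\hat s_t)\|\big).
\]
Here $\hat s_1=s_1$, and $\hat s_t=\mathrm{next}_{t-1}(\xi_{j(t-1)})$ for $t>1$. Insert these functions into \eqref{tree}, and set $\Phi_0(w)=G_T+\Psi(y)$. This uses only public data. Lemma \ref{lem:land}(a) gives $\Phi_0(0)-\inf\Phi_0\le60T$.

\paragraph{Smoothness.}
The cutoff $\phi_j$ vanishes unless $w_j/\rho$ is within $2\kappa_1$ of a record point. The record $\xi_j$ is constant at distance less than $4\kappa_1$ from each such point. Hence $a_t$ and $\omega_t$ are $C^2$.

The key $\hat s_t$ may jump. However, near any given point, either $\xi_{j(t-1)}$ is constant or $a_{t-1}$ vanishes identically. By Lemma \ref{lem:land}(b), $G_T$ therefore coincides near that point with the function obtained by freezing all the keys $\hat s_t$. With frozen keys, the derivative bounds of Lemma \ref{lem:land}(a) hold with $\gamma=C/\kappa$. Thus $G_T$ is $C^2$ and $\|\nabla^2G_T\|\le Chr$ everywhere. Finally, $\Psi$ is $1$-smooth, because it is half the squared distance to a convex set.

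\paragraph{Agreement with $H$.}
Suppose that $\|Q\|\le C_0$ and that the event of Lemma \ref{lem:game}(a) holds. This has probability at least $0.98$. Let $w_j=Qy_j$ for all $j$.

If $\|y_j/\rho-p(s)\|\le3\kappa$ for some key $s$, then $\|w_j/\rho-Qp(s)\|\le\kappa_1$. So this key is unique, $\xi_j$ is its true record, and $\phi_j=1$. That record opens lock $t$ exactly when $s=s_t$. Hence $a_t$ and $\omega_t$ agree with \eqref{land} for every node at level $j$. If there is no such key, both versions of $a_t$ and $\omega_t$ vanish.

Finally, if $a_{t-1}\ne0$, then $\xi_{j(t-1)}$ is the true record of $s_{t-1}$, and so $\hat s_t=s_t$. By Lemma \ref{lem:land}(b), the two versions of $G_T$ are equal. \done

\section{Proof of Corollary \ref{cor:dense}}\label{app:dense}

Let $k_0=\lceil\sqrt{DL\Delta M}/\eps\rceil$. Let $A_0\in\R^{S\times J_0}$ have the rows $S^{-1/2}\sum_na_{n,i}^\top$. Then $\|A_0\|_F\le1$, and $A=I_M\otimes A_0$ up to a permutation of the rows.

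For the upper bound, run lines 1--2 of Algorithm \ref{alg} on $A_0$, with $k=\min\{k_0,J_0\}$ and $\nu=1/k_0$. Lemma \ref{lem:sub} applies because $\|A_0\|_F\le1$. Let $V_0$ be the resulting basis, and use $V=I_M\otimes V_0$ and $U=I_M\otimes[A_0V_0]$ in the loop. One product with $A$ at accuracy $\eta/\sqrt M$ gives $M$ products of $A_0$ with unit vectors at accuracy $\eta$, and likewise for the transposes. So lines 1--2 take $\widetilde{\mathcal O}(D+k_0/M)$ rounds. By Section \ref{sec:up}, the loop takes $\mathcal O(D+DL\Delta/(k_0\eps^2))$ rounds. The sum is $\widetilde{\mathcal O}(D+\sqrt{DL\Delta/M}/\eps)$.

For the lower bound, take $S=J_0=K=k_0$, and let the losses ignore all neurons but the first. This is a problem of width one with $P=J=K=k_0$, and the message size is $\beta=\widetilde\Theta(Mk_0)$. Apply Theorem \ref{thm:low} with $\lambda_j=1/j$ and $k=k_0$. Since $S\lambda_k=1$, the hard instances have $L$-smooth sample losses and inputs of norm at most one. The bound \eqref{low} becomes $\widetilde\Omega(D+\sqrt{DL\Delta/M}/\eps)$. \done

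\end{document}
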